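\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cx}{\leqslant_{\mathrm{cx}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Non-exchangeability and concordance in dimension $d$]{Non-exchangeability and measures of concordance of copulas in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the non-exchangeability of a $d$-variate copula, measured in the uniform distance, restricts its concordance. For every $d\ge3$ we find the exact region determined by non-exchangeability and each of the following: multivariate Kendall's tau, the average of pairwise Kendall's taus, multivariate Blomqvist's beta, and the lower orthant version of Spearman's footrule. The boundaries depend on the parity of $d$. For the average of pairwise Spearman's rhos we find the lower boundary exactly and the upper boundary up to an error $O(d^{-3})$. The lower boundary comes from a least element in convex order. It shows that the largest non-exchangeability of $d$ uniform random variables with a constant sum is $1-2/d$.
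\end{abstract}

\keywords{Multivariate copula; asymmetry or non-exchangeability; measures of concordance; diagonal section; convex order}
\subjclass[2020]{Primary: 62H05; Secondary: 60E15, 62H20}

\maketitle

\section{Introduction}

By Sklar's theorem \cite{Skla}, the dependence structure of a random vector with continuous margins is described by its copula. Two features of the data often guide the choice of a copula model. One is the strength of dependence, reported by a measure of concordance. The other is whether the variables may be interchanged, which many standard families take for granted. The two features constrain each other, and our aim is to find the constraints for any number of variables.

We first fix some notation. Throughout, $d\ge3$ and $k=\lfloor d/2\rfloor$. Given a $d$-copula $C$, we let $U=(U_1,\dots,U_d)$ have distribution function $C$. We write $\delta_C(x)=C(x,\dots,x)$ for the diagonal section, and $x_+=\max\{x,0\}$. The \emph{non-exchangeability}, or \emph{asymmetry}, of $C$ is
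\[
\mu(C)=\max_{\pi}\ \max_{u\in[0,1]^d}\bigl|C(u_1,\dots,u_d)-C(u_{\pi(1)},\dots,u_{\pi(d)})\bigr|,
\]
where $\pi$ runs over all permutations. For bivariate copulas this is the measure $\mu_\infty$ of \cite{DKSU}, whose maximum is $\frac13$ \cite{KlMe,Ne07}. Harder and Stadtm\"uller \cite{HaSt} showed that in dimension $d$ the maximum is
\[
m_d=\frac{d-1}{d+1}.
\]

The bivariate problem was posed and solved by Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c \cite{KKMO}. They proved that asymmetry $m$ gives the sharp bounds
\[
12m^3-1\le\rho\le1-36m^3,\qquad 4m^2-1\le\tau\le1-8m^2,
\]
and they also treated Spearman's footrule, Gini's gamma and Blomqvist's beta. They concluded that high asymmetry forces each of these measures except Kendall's tau to be negative. Asymmetry has since been compared with measures of directed dependence \cite{GrTr}, with the diagonal section \cite{KMS} and with radial asymmetry \cite{KKMO2}. The exact regions between pairs of the five measures are now known as well (see \cite{SPT,ARS}). All these results concern $d=2$. We know of no sharp relation between $\mu$ and a measure of concordance for $d\ge3$.

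The method of \cite{KKMO} encloses a copula between two other copulas, called local Fr\'echet--Hoeffding bounds. For $d\ge3$ pointwise bounds are in general not copulas, and one must also optimize over the permutation. We keep the idea of local bounds, but we bound the distributions of $\max_iU_i$ and of $\sum_iU_i$ instead of the copula.

Our answers use two functions of $m\in[0,m_d]$. They are
\[
r(m)=\Bigl(1-\frac d2(1-m)\Bigr)_+
\]
and
\[
q(m)=\begin{cases}
\frac{d+1}{d-1}\,m^2; & d\text{ odd},\\[1mm]
\frac{3d+2}{3d-4}\,m^2; & d\text{ even},\ m\le\frac{3d-4}{3d+2},\\[1mm]
m^2+(k-1)(1-m)^2+3r(m)^2; & d\text{ even},\ m\ge\frac{3d-4}{3d+2}.
\end{cases}
\]
On the copulas with $\mu(C)=m$, multivariate Kendall's tau takes exactly the values
\[
-\frac1{2^{d-1}-1}\le\tau\le1-\frac{2^{d-1}}{2^{d-1}-1}\,q(m).
\]
This is one case of Theorem \ref{th:tau}, which gives the exact region for a whole family of Kendall type coefficients, including the pairwise average. Theorems \ref{th:phi} and \ref{th:beta} give the exact regions for the lower orthant footrule and for Blomqvist's beta. For the average of pairwise Spearman's rhos, Theorem \ref{th:rho} gives the lower boundary exactly. We do not obtain its upper boundary exactly, but we determine it with a relative error $O(d^{-2})$ in $1-\rho$. With $d=2$, our formulas for Kendall's tau, for the footrule and for the lower boundary of Spearman's rho reduce to those of \cite{KKMO}.

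Section \ref{sec:ext} constructs the extremal copulas and proves the two local bounds, Theorems \ref{th:up} and \ref{th:low}. Section \ref{sec:prel} introduces the measures of concordance. Sections \ref{sec:rho} to \ref{sec:beta} treat Spearman's rho, Kendall's tau, Spearman's footrule and Blomqvist's beta in turn. Section \ref{sec:con} compares the results with the bivariate case.

\section{Extremal copulas with a given asymmetry}\label{sec:ext}

Let $0<m\le m_d$. Relations between events and random variables are understood almost surely, and probability spaces are atomless. In particular, any finite chain of events consists of level sets of a single uniform random variable.

A \emph{witness} for $C$ is a pair $(u,v)$ such that $v$ is a rearrangement of $u$ and $C(u)-C(v)\ge m$. It exists if and only if $\mu(C)\ge m$. Given a witness, let $a=\min_iu_i=u_{i_0}$ and
\[
I=\{i: u_i>v_i\},\qquad J=\{i: u_i<v_i\},\qquad E=\{U\le u\}\setminus\{U\le v\}.
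\]
Then $i_0\notin I$ and $\PP(E)\ge m$. Since $C(u)\le a$, we have
\begin{equation}\label{w1}
0\le C(v)\le a-m.
\end{equation}
The event $E$ lies in $\{U_{i_0}\le a\}$ and is covered by the events $\{v_i<U_i\le u_i\}$, $i\in I$. Hence every event $T$ satisfies
\begin{equation}\label{w2}
\PP(T,\,U_{i_0}>a)+\sum_{i\in I}\PP(T,\,v_i<U_i\le u_i)\ge\PP(T)-(a-m).
\end{equation}
As $v$ is a rearrangement of $u$, every point lies in as many intervals $[v_i,u_i)$, $i\in I$, as intervals $[u_i,v_i)$, $i\in J$. It follows that
\begin{equation}\label{w3}
\sum_{i\in J}(v_i-u_i)=\sum_{i\in I}(u_i-v_i)\ge m.
\end{equation}
We write $u^\circ$ for the vector obtained from $u$ by exchanging coordinates $i$ and $k+i$ for all $i\le k$. We also put $g_C(x)=x-\delta_C(x)\ge0$.

We begin with the upper bounds. Call a triple $(a,s,e)$ of nonnegative numbers \emph{admissible} if
\[
m\le a\le1-s,\qquad (k-1)s+e=m,\qquad
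\begin{cases}e=s;& d\text{ odd},\\ 2e\le s;& d\text{ even}.\end{cases}
\]
For instance, one may take $s=2m/(d-1)$ and any $a\in[m,1-s]$. Put $e_1=\dots=e_{k-1}=s$ and $e_k=e$. Split $(a-m,a]$ into consecutive intervals $A_1,\dots,A_k$ of lengths $e_1,\dots,e_k$, and let $B_i$ run from the right end of $A_i$ to $a+e_i$. If $d$ is even, let $A_d=(a,a+e]$ and $B_d=(a+e,a+2e]$. For all other $i$ let $A_i=B_i=\emptyset$. With $X$ uniform on $[0,1]$, define
\[
U_i=\begin{cases}X+|B_i|;& X\in A_i,\\ X-|A_i|;& X\in B_i,\\ X;&\text{otherwise}.\end{cases}
\]
Each $U_i$ is uniform. We denote the copula of $U$ by $\overline C^{(a,s,e)}$.

\begin{lemma}\label{lem:up}
Let $(a,s,e)$ be admissible and $C=\overline C^{(a,s,e)}$.
\begin{description}
\item[(a)] If $u=(a+e_1,\dots,a+e_k,a,\dots,a)$, then $(u,u^\circ)$ is a witness.
\item[(b)] We have $g_C(x)=(x-a+m)_+$ for $x\le a$ and $g_C(x)=0$ for $x\ge a+s$. For $0\le z\le s$,
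\[
g_C(a+z)=\begin{cases}m-kz;& d\text{ odd},\\ m-(k-1)z-\min\{(z-e)_+,e\};& d\text{ even}.\end{cases}
\]
\item[(c)] We have $2\int_0^1g_C=2\sum_i|A_i||B_i|$. The minimum of this quantity over all admissible triples is $q(m)$.
\end{description}
\end{lemma}

\begin{proof}
{\bf (a):} If $X\le a$, then $U\le u$. Suppose that $U\le u^\circ$. Then $U_i\le a$ for $i\le k$, so $X\notin(a-m,a]$ and $X\le a+e$. The condition on $U_d$ excludes $X\in(a,a+e]$ for both parities. Thus $X\le a-m$.

{\bf (b):} The intervals $A_i$ are disjoint and $U_{k+1}=X$. So $\max_jU_j$ equals $X+|B_i|$ if $X\in A_i$, and equals $X$ if $X$ lies in no $A_i$. Therefore
\begin{equation}\label{gsum}
g_C(x)=\sum_i\PP\bigl(X\in A_i,\ X\le x<X+|B_i|\bigr).
\end{equation}
For $x\le a$ this is $(x-a+m)_+$. For $x=a+z$ it is $\sum_{i\le k}(e_i-z)_+$, with the additional term $\min\{z,(2e-z)_+\}$ if $d$ is even. This gives (b).

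{\bf (c):} The identity follows by integrating \eqref{gsum}. For odd $d$ the value is $m^2+ks^2=q(m)$. For even $d$ it is $m^2+(k-1)s^2+3e^2$ with $e=m-(k-1)s$. This convex function of $s$ has its vertex at $s=3m/(3k-2)$, and admissibility requires $s\le1-m$. The value $s=\min\{3m/(3k-2),1-m\}$ lies between $2m/(d-1)$ and $m/(k-1)$. It is therefore admissible with $a=m$, and it gives $q(m)$.
\end{proof}

The next theorem replaces the local upper bound of \cite{KKMO}. The two estimates in its proof are localized versions of those behind the bound $m_d$ in \cite{HaSt}.

\begin{theorem}\label{th:up}
If $\mu(C)\ge m$, then $\delta_C\le\delta_{\overline C^{(a,s,e)}}$ for some admissible triple $(a,s,e)$. Consequently, $2\int_0^1g_C\ge q(m)$.
\end{theorem}

\begin{proof}
Fix a witness and write $g=g_C$. For $x\le a$ we have $\delta_C(x)\le C(v)$, so \eqref{w1} gives
\begin{equation}\label{left}
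g(x)\ge(x-a+m)_+.
\end{equation}
For $z\ge0$ let $n(z)=|\{i:u_i\le a+z\}|=|\{i:v_i\le a+z\}|$, and put
\[
g_1(z)=m-\int_0^z\min\{n,d-n\},\qquad g_2(z)=m-\int_0^z(n-1).
\]
Let $x=a+z\le1$, and let $u\wedge x$ have coordinates $\min\{u_i,x\}$. By monotonicity and the Lipschitz property,
\[
g(x)=\PP(U_{i_0}\le x<\max_iU_i)\ge C(u)-C(u\wedge x)\ge m-\sum_i(\min\{u_i,x\}-v_i)_+ .
\]
The point $a+y$ lies in at most $\min\{n(y),d-n(y)\}$ of the intervals $[v_i,u_i)$. Hence $g(x)\ge g_1(z)$. Also $\delta_C(x)\le C(v)+\sum_i(x-v_i)_+$, which together with \eqref{w1} gives $g(x)\ge g_2(z)$. Since $g_1(z)+g_2(z)\ge2m-(d-1)z$, we obtain
\begin{equation}\label{right}
g(a+z)\ge m-\frac{d-1}2\,z+\frac12\,|g_2(z)-g_1(z)|.
\end{equation}

If $d$ is odd, this gives $g(a+z)\ge m-kz$. From $g(1)=0$ we get $m/k\le1-a$, and the triple $(a,m/k,m/k)$ has the required property.

Let $d$ be even. The slope of $g_2-g_1$ is $1$ as long as $n\le k$. Afterwards it is $d-2n+1\le-1$. On this second interval the function has exactly one zero, say $2\varepsilon$. Thus $|g_2(z)-g_1(z)|\ge\min\{z,|z-2\varepsilon|\}$, and \eqref{right} yields
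\[
g(a+z)\ge m-(k-1)z-\min\{(z-\varepsilon)_+,\varepsilon\}.
\]
Since $g(1)=0$, the right-hand side vanishes at some $s\le1-a$. Put $e=\min\{(s-\varepsilon)_+,\varepsilon\}$. Then $(k-1)s+e=m$, $2e\le s$ and $e\le\varepsilon$. For $z\le s$ we have $\min\{(z-\varepsilon)_+,\varepsilon\}\le\min\{(z-e)_+,e\}$. Lemma \ref{lem:up} completes the proof.
\end{proof}

We turn to the lower bounds, where we write $c=1-m$.

\begin{lemma}\label{lem:point}
If $\mu(C)\ge m$, then there is $w\in[0,c]^d$ with $\sum_iw_i=1$ and $C(1-w_1,\dots,1-w_d)\ge m$.
\end{lemma}

\begin{proof}
Take a witness and let $\sigma=\sum_i(1-u_i)=\sum_i(1-v_i)$. The Fr\'echet--Hoeffding lower bound for $C(v)$ gives $C(u)\ge m+(1-\sigma)_+$. If $\sigma>1$, increase the coordinates of $u$ until $\sigma=1$. If $\sigma<1$, decrease them until $\sigma=1$, which lowers $C(u)$ by at most the initial value of $1-\sigma$. In the end $u_i\ge C(u)\ge m$, and we take $w_i=1-u_i$.
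\end{proof}

Recall that $Y\cx Z$ means that $\EE\psi(Y)\le\EE\psi(Z)$ for all convex $\psi$. For bounded variables with equal means this is equivalent to
\begin{equation}\label{cx}
\max_{\PP(T)=p}\EE[Y\one_T]\le\max_{\PP(T)=p}\EE[Z\one_T]\qquad\text{for all }p\in[0,1],
\end{equation}
and also to the reverse inequality between the minima \cite[Theorem 3.A.5]{ShSh}. Both sides of \eqref{cx} are concave in $p$.

Suppose that $1-\frac2d\le m\le m_d$, and put $r=r(m)$ and $t=1-kc$. Then $0\le t\le c$, and $t=r\le c/2$ if $d$ is even. Let $Z_m$ take the values
\[
kr,\quad(k-1)r,\quad-r\qquad\text{with probabilities}\qquad t,\quad c-t,\quad m.
\]
Its mean is zero. For $m<1-\frac2d$ let $Z_m=0$.

\begin{theorem}\label{th:low}
If $\mu(C)\ge m$, then $Z_m\cx\sum_iU_i-\frac d2$. There is a copula $\underline C_m$ with $\mu(\underline C_m)\ge m$ for which the two sides have the same distribution.
\end{theorem}

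\begin{proof}
For $m<1-\frac2d$ the inequality is Jensen's, and we take $\underline C_m=\underline C_{1-2/d}$. So let $m\ge1-\frac2d$, and write $Z=\sum_iU_i-\frac d2$.

Take $w$ from Lemma \ref{lem:point}. Let $N$ be the number of indices with $U_i>1-w_i$, so that $\EE N=1$ and $\PP(N=0)\ge m$. The variables $V_i=U_i+w_i\pmod 1$ are uniform, and
\begin{equation}\label{ZN}
Z=\sum_iV_i+N-1-\frac d2 .
\end{equation}
If $\PP(T)=p$, then $\EE[V_i\one_T]\ge p^2/2$, and hence
\[
\EE[Z\one_T]\ge\EE[(N-1)\one_T]-\frac d2\,p(1-p).
\]
Choose events $T\subseteq R$ of probabilities $t$ and $c$ on which $N$ takes its largest values. Then $\EE[N\one_R]=1$. Either $N\ge k+1$ on $T$, or $N\le k$ on $R\setminus T$. Since $1-k(c-t)=(k+1)t$, we have $\EE[N\one_T]\ge(k+1)t$ in both cases. It follows that $\EE[Z\one_T]\ge ktr$ and $\EE[Z\one_R]\ge mr$. This is \eqref{cx} for $Y=Z_m$ at $p=t$ and $p=c$. The left-hand side of \eqref{cx} is linear between the points $0,t,c,1$, so concavity gives \eqref{cx} for all $p$.

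For the construction put $w_i=0$ and $w_{k+i}=c$ for $i<k$, and
\[
(w_k,w_{2k},w_d)=(0,t,c)\ \ \text{for odd }d,\qquad (w_k,w_d)=\bigl(\tfrac c2,\tfrac c2+t\bigr)\ \ \text{for even }d.
\]
Then $\sum_iw_i=1$. Split the probability space into events $\Omega_1,\Omega_2,\Omega_3$ of probabilities $t,c-t,m$, and attach to them the intervals $(0,t),(t,c),(c,1)$. On each of these events every $V_i$ will be uniform on the attached interval, and $\sum_iV_i$ will be constant.

First choose $V_1,\dots,V_k$ so that the events $\{V_i>1-w_{k+i}+w_i\}$, $i\le k$, partition $\Omega_3$. This is possible because their probabilities $c,\dots,c,t$ add up to $m$. Next let $V_{k+i}$ be the reflection of $V_i$ in the midpoint of the attached interval. If $d$ is odd, do this only for $i<k$, and let $(V_k,V_{2k},V_d)$ be a rescaled copy of $(Y,\{Y+\frac12\},1-\{2Y\})$. Here $Y$ is uniform and the braces denote fractional parts; these are three uniform variables with sum $\frac32$ (cf.\ \cite{GaRu}). Finally, put $U_i=V_i-w_i\pmod1$, and let $\underline C_m$ be the copula of $U$.

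The number $N$ of indices with $V_i<w_i$ equals $k+1$, $k$ and $0$ on $\Omega_1$, $\Omega_2$ and $\Omega_3$, respectively. By \eqref{ZN}, the corresponding values of $Z$ are $kr$, $(k-1)r$ and $-r$.

Let $u_i=1-w_i$. On $\Omega_3$ we have $U\le u$, and $U_i>u^\circ_i$ for some $i\le k$. Consider the complement of $\Omega_3$. If $d$ is odd, then $U_d>m=u_d^\circ$ there. If $d$ is even, then either $V_k<\frac c2$ and $U_k>1-\frac c2\ge u^\circ_k$, or $t<V_d<\frac c2+t$ and $U_d>1-\frac c2=u_d^\circ$. So $\underline C_m(u)\ge m$ and $\underline C_m(u^\circ)=0$.
\end{proof}

For $m=m_d$ there is only one admissible triple, and the witnesses in Lemma \ref{lem:up} and Theorem \ref{th:low} coincide. We call this pair the \emph{standard witness}.

\section{Preliminaries on multivariate measures of concordance}\label{sec:prel}

By \emph{Spearman's rho} we mean the average of Spearman's rhos of the bivariate margins,
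\begin{equation}\label{rho}
\rho(C)=\frac{12\Var\bigl(\sum_iU_i\bigr)-d}{d(d-1)}=1-\frac{12}{d(d-1)}\sum_{i<j}\EE(U_i-U_j)^2 .
\end{equation}
It is an affine function of the coefficient of concordance of Kendall and Babington Smith \cite{KeBS}.

Let $U'$ be an independent copy of $U$, and let $\Sigma=\sum_i\sgn(U_i-U_i')$. For a nondecreasing convex function $f$ on $[0,d]$ put
\[
\tau_f(C)=\EE f(|\Sigma|).
\]
Coefficients based on the distribution of $|\Sigma|$ go back to Joe \cite{Joe}. The choice $f(x)=(x^2-d)/(d(d-1))$ gives the average $\tau_{\rm av}$ of pairwise Kendall's taus. If $f$ equals $-1/(2^{d-1}-1)$ on $[0,d-2]$ and then rises linearly to $f(d)=1$, we get \emph{multivariate Kendall's tau} \cite{Ne96,FMS},
\[
\tau(C)=\frac{2^d\int C\,dC-1}{2^{d-1}-1}.
\]

The \emph{lower orthant Spearman's footrule} is
\[
\phi(C)=\frac{2(d+1)\int_0^1\delta_C-2}{d-1}=1-\frac2{m_d}\int_0^1g_C
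\]
(cf.\ \cite{Deca}). The footrule of \'Ubeda-Flores \cite{UbFl} is the mean of its values at $C$ and at the survival copula. \emph{Blomqvist's beta} \cite{UbFl} is
\[
\beta(C)=1-\frac{2^{d-1}}{2^{d-1}-1}\,\PP\Bigl(\min_iU_i\le\tfrac12<\max_iU_i\Bigr).
\]

Let $\kappa\in\{\rho,\tau_f,\phi,\beta\}$. This functional is continuous and invariant under permutations of coordinates. We denote by $\underline\kappa(m)$ and $\overline\kappa(m)$ its minimum and maximum on the compact set $\{C:\mu(C)\ge m\}$. The next lemma reduces our problem to finding these two functions.

\begin{lemma}\label{lem:fill}
\begin{description}
\item[(a)] Every value that $\kappa$ takes on $\{\mu\ge m\}$ is taken on $\{\mu=m\}$.
\item[(b)] Suppose that $\underline\kappa$ and $\overline\kappa$ are continuous, and that at $m_d$ both are attained by copulas with the standard witness. Then the range of $\kappa$ on $\{\mu=m\}$ is $[\underline\kappa(m),\overline\kappa(m)]$ for every $m$.
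\end{description}
\end{lemma}

\begin{proof}
{\bf (a):} Given $C$ and $\lambda\in[0,1]$, we find a copula with asymmetry $\lambda\mu(C)$ and the same value of $\kappa$. The measures $\rho,\phi,\beta$ are affine. For them take $\lambda C+(1-\lambda)C^s$, where $C^s$ is the average of $C$ over all permutations of coordinates.

For $\tau_f$ we use the extremal mixtures of \cite{MNS}. Let $\epsilon\in\{-1,1\}^d$ be distributed as the sign vector of $U-U'$ with its coordinates permuted uniformly at random. Let $Y$ be uniform, with $U,\epsilon,Y$ independent. Define
\[
\widetilde U_i=\begin{cases}\frac12+\lambda(U_i-\frac12);& Y\le\lambda,\\ \frac12+\frac12Y\epsilon_i;& Y>\lambda.\end{cases}
\]
The margins are uniform. The part on $\{Y>\lambda\}$ is exchangeable, so the asymmetry is $\lambda\mu(C)$. Take two independent copies of $\widetilde U$. If both have $Y\le\lambda$, the signs of their difference are those of $U-U'$. Otherwise they are, up to a common sign, given by the vector $\epsilon$ of the copy with the larger $Y$. Hence the distribution of $|\Sigma|$ is unchanged.

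{\bf (b):} Convex combinations of the two copulas keep the standard witness, and their values cover $[\underline\kappa(m_d),\overline\kappa(m_d)]$. Every other point of $[\underline\kappa(m),\overline\kappa(m)]$ equals $\underline\kappa(m')$ or $\overline\kappa(m')$ for some $m'\ge m$. Now apply (a).
\end{proof}

The statements below include $m=0$, but we prove them for $m>0$. At $m=0$ they reduce to the obvious global bounds. The upper ones are attained by the comonotone copula, and the lower ones are already attained for small positive $m$.

\section{Relations between Spearman's rho and asymmetry}\label{sec:rho}

The lower boundary follows from Theorem \ref{th:low}. For the upper one we need the following estimates.

\begin{lemma}\label{lem:rho}
\begin{description}
\item[(a)] $\displaystyle1-\overline\rho(m)\ge\frac{4m^3}{d-1}\Bigl(1+\frac3d+\frac2{d^2}\Bigr)$.
\item[(b)] $\displaystyle1-\overline\rho(m)\le\frac{4m^3}{d-1}\Bigl(1+\frac3d+\frac{20}{(d-1)^2}\Bigr)$.
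\end{description}
\end{lemma}

\begin{proof}
{\bf (a):} Fix a copula with a witness, and let $S=\sum_iU_i$. Let $T$ be an event of probability $p$, and suppose that $x=p-a+m\ge0$. By \eqref{w2} we may write $x=x_{i_0}+\sum_{i\in I}x_i$, where
\[
0\le x_{i_0}\le\PP(T,\,U_{i_0}>a),\qquad0\le x_i\le\PP(T,\,v_i<U_i\le u_i).
\]
If $U_i>b$ on a part of $T$ of probability $x_i$, then
\[
\EE[U_i\one_T]\ge bx_i+\tfrac12x_i^2+\tfrac12(p-x_i)^2=\tfrac12p^2+x_i(x_i+b-p).
\]
For the remaining coordinates we use $\EE[U_i\one_T]\ge p^2/2$. Adding up, we get
\begin{equation}\label{cut}
\EE[S\one_T]-\frac d2p^2\ge x(m-x)+x_{i_0}^2+\frac12\sum_{i\in I}x_i^2+\sum_{i\in I}\int_{v_i}^{v_i+x_i}(y-a)\,dy .
\end{equation}
Put $x'=x-x_{i_0}$. The intervals of integration lie in $[a,1]$ and have total length $x'$. They cover each point at most $|J|\le d-|I|$ times. So the last two terms of \eqref{cut} add up to at least
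\[
\frac{(x')^2}2\Bigl(\frac1{|I|}+\frac1{d-|I|}\Bigr)\ge\frac2d(x')^2 .
\]
Since $x_{i_0}^2+\frac2d(x')^2\ge\frac2{d+2}x^2$, we conclude that
\[
\EE[S\one_T]\ge\frac d2p^2+\Delta(p),\qquad\Delta(p)=\Bigl(mx-\frac d{d+2}x^2\Bigr)_+ .
\]
This also holds for $x<0$, where $\Delta(p)=0$.

The support of $\Delta$ starts at $a-m\ge0$ and has length $\ell=m(d+2)/d$. Taking $p=1$ shows that it lies in $[0,1]$. The function $\frac d2p^2+\Delta(p)$ is convex, so its derivative is the quantile function of a variable that dominates $S$ in convex order. Hence
\[
\EE S^2\le\frac{d^2}3-2d\int_0^1\Delta+\int_0^1(\Delta')^2=\frac{d^2}3-\frac{dm\ell^2}3+\frac{m^2\ell}3=\frac{d^2}3-\frac{(d+1)(d+2)}{3d}m^3 .
\]
Substituting into \eqref{rho} gives (a).

{\bf (b):} Let $p=2/(d-1)$, and start from $\overline C^{(a,s,e)}$ with $a=m$ and $s=pm$. Let $L\in\{1,\dots,k\}$ be independent of $X$, with $\PP(L=i)=p_i=e_i/m\le p$. On $\{X\le m\}$ redefine $U_i$, $i\le k$, as $m+p_iX$ if $L=i$ and as $(1-p_i)X$ otherwise. The margins stay uniform, and the witness of Lemma \ref{lem:up} is still a witness.

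Put $D_i=U_i-X$. By \eqref{rho},
\[
1-\rho=\frac{12}{d-1}\,\EE\Bigl[\sum_iD_i^2-\frac1d\Bigl(\sum_iD_i\Bigr)^2\Bigr].
\]
On $\{X\le m\}$ we have
\[
\sum_iD_i^2=(m-X)^2+2p_LX(m-X)+X^2\sum_ip_i^2,\qquad\sum_iD_i=m-2(1-p_L)X .
\]
The integral of the first expression over this event is at most $\frac13m^3(1+2p)$. The integral of the square of the second is $\frac13m^3\,\EE(1-2p_L+4p_L^2)\ge\frac13m^3(1-2p)$. The integral of $\sum_iD_i^2$ over $\{X>m\}$ is $ks^3$ for odd $d$ and $(k-\frac58)s^3$ for even $d$, so it is at most $p^2m^3$. Thus
\[
1-\rho\le\frac{4m^3}{d-1}\Bigl(1+2p-\frac{1-2p}d+3p^2\Bigr).
\]
The bracket equals $1+\frac3d+\frac8{d(d-1)}+\frac{12}{(d-1)^2}$, and (b) follows.
\end{proof}

A direct computation gives $\Var Z_m=k\,r(m)^2\bigl(2-(k+1)(1-m)\bigr)$. Theorem \ref{th:low} and Lemmas \ref{lem:fill}(a) and \ref{lem:rho} now yield the main result of this section.

\begin{theorem}\label{th:rho}
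Let $0\le m\le m_d$. The smallest value of $\rho$ on the copulas with $\mu(C)=m$ is
\[
-\frac1{d-1}+\frac{12k}{d(d-1)}\,r(m)^2\bigl(2-(k+1)(1-m)\bigr).
\]
The largest value is
\[
1-\frac{4m^3}{d-1}\Bigl(1+\frac3d+\eta\Bigr)
\]
for some $\eta=\eta(d,m)$ with $2/d^2\le\eta\le20/(d-1)^2$.
\end{theorem}

The global minimum $-1/(d-1)$ corresponds to vectors with a constant sum, the complete mixes of \cite{WaWa}.

\begin{corollary}
If $U_1+\dots+U_d$ is constant, then $\mu(C)\le1-\frac2d$. This bound is attained in every dimension $d\ge3$.
\end{corollary}

\section{Relations between Kendall's tau and asymmetry}\label{sec:tau}

All the coefficients $\tau_f$ have the same extremal copulas.

\begin{lemma}\label{lem:tau}
\begin{description}
\item[(a)] $\underline\tau_f(m)=\begin{cases}f(1);& d\text{ odd},\\ f(0)+2m\,r(m)\bigl(f(2)-f(0)\bigr);& d\text{ even}.\end{cases}$
\item[(b)] $\overline\tau_f(m)=f(d)-\bigl(f(d)-f(d-2)\bigr)q(m)$.
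\end{description}
\end{lemma}

\begin{proof}
Let $\mu(C)\ge m$, and note that $\Sigma$ has the parity of $d$.

{\bf (a):} The lower bound is clear if $d$ is odd or $r(m)=0$. Otherwise let $Z=\sum_iU_i-\frac d2$, so that $\EE[\Sigma\,|\,U]=2Z$. By Theorem \ref{th:low} and \eqref{cx} with $p=c$, there is a Borel set $R$ with $\EE[Z\one_R(U)]\ge m\,r(m)$. Then
\[
\EE|\Sigma|\ge\EE\bigl[\Sigma\,(\one_R(U)-\one_R(U'))\bigr]=4\,\EE[Z\one_R(U)]\ge4m\,r(m).
\]
By convexity $f(x)\ge f(0)+\frac x2(f(2)-f(0))$ for $x=0,2,\dots,d$, and the bound follows.

To attain it we may assume that $m\ge1-\frac2d$. In the construction of $\underline C_m$ replace $U_{k+i}$ by $1-U_i$ for $i<k$. If $d$ is odd, also replace $U_d$ by $1-U_k$. In these coordinates the witness has only the entries $m$ and $1$, and both the old and the new variables are at most $m$ exactly on $\Omega_3$. So the witness is preserved.

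The countermonotone pairs contribute nothing to $\Sigma$. For odd $d$ this gives $|\Sigma|=1$. For even $d$ only the pair $(U_k,U_d)$ remains, and
\[
U_k+U_d=\begin{cases}1-t;& \frac c2<U_k<\frac c2+m,\\ 1+m;& \frac c2+m<U_k<\frac c2+m+t,\\ 1;&\text{otherwise}.\end{cases}
\]
Two copies of this pair are concordant exactly when one belongs to the first case and the other to the second. So $|\Sigma|=2$ with probability $2mt=2m\,r(m)$, and $\Sigma=0$ otherwise.

{\bf (b):} Given $U$, the probability that $U'_i>U_i$ for all $i$ is at most $1-\max_iU_i$. Hence, by Theorem \ref{th:up},
\[
\PP(|\Sigma|\le d-2)\ge2\,\EE\max_iU_i-1=2\int_0^1g_C\ge q(m).
\]
(For $d=2$ the first inequality is the bound $\tau\le\frac23\phi+\frac13$ of \cite{KoSt}.) Since $f$ is nondecreasing, the upper bound follows.

Now take $C=\overline C^{(a,s,e)}$ and two independent copies, labelled so that $X<X'$. Coordinate $i$ reverses their order exactly when $X\in A_i$ and $X'\in B_i$. The $A_i$ are disjoint, so this happens in at most one coordinate. Thus $|\Sigma|=d-2$ with probability $2\sum_i|A_i||B_i|$, and $|\Sigma|=d$ otherwise. By Lemma \ref{lem:up}(c) the bound is attained.
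\end{proof}

Both functions are continuous, and at $m_d$ both extremal copulas have the standard witness. Lemma \ref{lem:fill} gives the following theorem.

\begin{theorem}\label{th:tau}
Let $0\le m\le m_d$, and let $f$ be nondecreasing and convex. The range of $\tau_f$ on the copulas with $\mu(C)=m$ is the closed interval whose endpoints are given in Lemma \ref{lem:tau}. In particular, the range of $\tau$ is
\[
\Bigl[-\frac1{2^{d-1}-1},\ 1-\frac{2^{d-1}}{2^{d-1}-1}\,q(m)\Bigr].
\]
The range of $\tau_{\rm av}$ is
\[
\Bigl[-\frac1d,\ 1-\frac4d\,q(m)\Bigr]\quad\text{or}\quad\Bigl[-\frac1{d-1}+\frac{8m\,r(m)}{d(d-1)},\ 1-\frac4d\,q(m)\Bigr],
\]
according as $d$ is odd or even.
\end{theorem}

The function $q$ is strictly increasing and satisfies $q(m)\ge m^2$. Moreover, $q(m)/m^2\to1$ as $d\to\infty$ through odd values. This gives the inverse relation.

\begin{corollary}
The largest asymmetry of a copula with $\tau(C)=\tau$ is
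\[
q^{-1}\bigl(\min\{(1-2^{1-d})(1-\tau),\,q(m_d)\}\bigr).
\]
In particular, $\mu(C)\le\sqrt{1-\tau(C)}$, and no smaller constant factor is valid in all dimensions.
\end{corollary}

\section{Relations between Spearman's footrule and asymmetry}\label{sec:phi}

The upper boundary is given by Theorem \ref{th:up}. For the lower one we show that the copulas with $\mu\ge m$ have a least diagonal section. With $c=1-m$ put
\[
w_i^*=\min\{c,(1-(i-1)c)_+\},\qquad\theta_m(y)=\sum_{i=1}^d\min\{y,w_i^*\},
\]
and define $\underline\delta_m$ on $[0,1]$ by
\[
\underline\delta_m(1-y)=\max\{0,\ 1-dy,\ m-dy+\theta_m(y)\}.
\]

\begin{lemma}\label{lem:phi}
\begin{description}
\item[(a)] If $\mu(C)\ge m$, then $\delta_C\ge\underline\delta_m$.
\item[(b)] There is a copula $C$ with $\mu(C)\ge m$ and $\delta_C=\underline\delta_m$.
\end{description}
\end{lemma}

\begin{proof}
{\bf (a):} The first two terms form the Fr\'echet--Hoeffding bound. With $w$ from Lemma \ref{lem:point}, the Lipschitz property gives
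\[
\delta_C(1-y)\ge m-\sum_i(y-w_i)_+=m-dy+\sum_i\min\{y,w_i\}.
\]
The last sum is concave in $w$. Its minimum over $\{w\in[0,c]^d:\sum_iw_i=1\}$ is therefore attained at a vertex, that is, at a rearrangement of $w^*$.

{\bf (b):} Write $w=w^*$ and $w'_i=w_{d+1-i}$. We have $w_i=0$ for $i>k+1$, and $w_{k+1}\le c/2$ if $d$ is even. Hence $\sum_i\min\{w_i,w'_i\}\le c$.

Suppose first that $\theta_m(1/d)\ge c$. Choose $y_1\le1/d\le y_2$ with $\theta_m(y_1)=c$ and $dy_2-\theta_m(y_2)=m$. Let $R$ be an event of probability $c$. Partition $R$ into events $P_i$ of probabilities $\min\{y_1,w_i\}$, and its complement into events $F_i$ of probabilities $(y_2-w_i)_+$.

By shrinking some of the $P_i$ and enlarging the others, we obtain disjoint events $G_i\subseteq R$ of probabilities $\min\{w_i,w_i'\}$, each nested with $P_i$. Choose $Q_i$ of probability $w_i$ with $P_i\cup G_i\subseteq Q_i\subseteq R$. If $w_i'>w_i$, then $G_i=Q_i$, and we enlarge $G_i$ further to probability $w'_i$. To do so, first enlarge each such $G_i$ within $F_i$. Then complete those that have exhausted $F_i$ with mass not yet assigned to any $G_j$. Since $\sum_iw'_i=1$, the final events $G_i$ partition the space.

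For each $i$ the events $P_i$, $Q_i$, $Q_i\cup F_i$, $G_i$ form a chain. Let $U_i$ be uniform and have them as upper level sets. Then $C(1-w)\ge m$ and $C(1-w')=0$, so $\mu(C)\ge m$. Counting the parts of $\{U_i>1-y\}$ inside $P_i$ and $F_i$, we find
\[
1-\delta_C(1-y)\ge\min\{\theta_m(y),c\}+\min\{dy-\theta_m(y),m\}.
\]
The right-hand side is $dy$ for $y\le y_1$, it is $c+dy-\theta_m(y)$ for $y_1\le y\le y_2$, and it is $1$ for $y\ge y_2$. So $\delta_C\le\underline\delta_m$, and equality holds by (a).

Suppose now that $\theta_m(1/d)<1-m$. At $m_d$ we have $w_1^*=w_2^*=2/(d+1)$, and so $\theta_{m_d}(1/d)\ge2/d>1-m_d$. By continuity, $\theta_{m'}(1/d)=1-m'$ for some $m'\in(m,m_d)$. The copula constructed for $m'$ with $y_1=y_2=1/d$ has $\delta_C(1-y)=(1-dy)_+$. By (a) this diagonal equals $\underline\delta_m$.
\end{proof}

At $m=m_d$ the pair $(1-w,1-w')$ is the standard witness after a relabelling of the coordinates. Lemmas \ref{lem:up}, \ref{lem:fill} and \ref{lem:phi} and Theorem \ref{th:up} give the exact region.

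\begin{theorem}\label{th:phi}
Let $0\le m\le m_d$. The range of the lower orthant footrule $\phi$ on the copulas with $\mu(C)=m$ is
\[
\Bigl[\frac{2(d+1)\int_0^1\underline\delta_m-2}{d-1},\ 1-\frac{q(m)}{m_d}\Bigr].
\]
\end{theorem}

The global minimum $\phi=-1/d$ is attained when $\delta_C(1-y)=(1-dy)_+$, that is, when the $U_i$ are maximally dependent in the sense of \cite{LaRo}. This is compatible with asymmetry $m$ exactly when $\theta_m(1/d)\le c$. We have $\min\{1/d,w_i^*\}\ge w_i^*/(cd)$, and at most $1+1/c$ of the $w_i^*$ are nonzero. So $\frac1{cd}\le\theta_m(1/d)\le\frac1{cd}+\frac1d$, which yields the following.

\begin{corollary}
The largest asymmetry of a copula with $\phi(C)=-\frac1d$ lies between $1-d^{-1/2}-d^{-1}$ and $1-d^{-1/2}$.
\end{corollary}

\section{Relations between Blomqvist's beta and asymmetry}\label{sec:beta}

Write $\chi(C)=\PP(\min_iU_i\le\frac12<\max_iU_i)$ and $\gamma=m/m_d-\frac12$. Define
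\[
b(m)=\begin{cases}\max\bigl\{0,\frac{k+1}k\gamma\bigr\};& d\text{ odd},\\[1mm]
\max\bigl\{0,\frac{k+1}k\gamma,\frac{(k+1)m-k/2}{k-1}\bigr\};& d\text{ even}.\end{cases}
\]
For even $d$ we have $(k+1)m-\frac k2\le k\gamma$. Thus
\begin{equation}\label{bgamma}
b(m)\le\frac k{k-1}\,\gamma_+\qquad\text{for all }d\ge4 .
\end{equation}

\begin{lemma}\label{lem:beta}
\begin{description}
\item[(a)] If $\mu(C)\ge m$, then $\chi(C)\ge b(m)$.
\item[(b)] There is a copula $C$ with $\mu(C)\ge m$ and $\chi(C)=b(m)$.
\end{description}
\end{lemma}

\begin{proof}
{\bf (a):} We may assume that $\gamma>0$. Fix a witness. Let $T=\{\min_iU_i\le\frac12\}$, $h=\PP(T)-\frac12$ and $g=g_C(\frac12)$. Then $\PP(T,\,U_i>\frac12)=h$ for every $i$, and
\begin{equation}\label{chi}
\chi=g+h\le dh.
\end{equation}

Case 1: $a\ge\frac12$. Put $x=m+\frac12-a$. At the point $1$, inequality \eqref{right} gives $1-a\ge2m/(d-1)$. Together with \eqref{left} this shows that $g\ge x\ge\gamma$. By \eqref{w2} we have $(|I|+1)h\ge x+h$, so
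\begin{equation}\label{chiI}
\chi\ge\Bigl(1+\frac1{|I|}\Bigr)\gamma.
\end{equation}
Next let $J'\supseteq J$ be a set of $l$ indices. By \eqref{w1} and \eqref{w3},
\[
x+h\le\PP(T\setminus\{U\le v\})\le(d-l)h+\sum_{i\in J'}(1-v_i)\le(d-l)h+l(1-a)-m.
\]
Since $1-a=x+\frac12-m$, this reads
\begin{equation}\label{chiJ}
(l+1)m-\frac l2\le(d-l-1)h+(l-1)x\qquad\text{for }|J|\le l\le d.
\end{equation}

If $|I|\le k$, then $\chi\ge\frac{k+1}k\gamma$ by \eqref{chiI}. Otherwise we may use \eqref{chiJ} with $l=d-k-1$. As $l\le(d-1)/2$, its left-hand side is at least $l\gamma$. Hence again $k\chi\ge kh+kx\ge l\gamma+(k-l+1)x\ge(k+1)\gamma$.

For even $d$ the third term of $b(m)$ remains. If $|J|\le k$, then \eqref{chiJ} with $l=k$ gives $(k-1)\chi\ge(k+1)m-\frac k2$. Otherwise $|I|\le k-1$, and we use \eqref{chiI} and \eqref{bgamma}.

Case 2: $a<\frac12$. Put $z=\frac12-a\le\frac12-m$. By \eqref{right} we have $g\ge\frac{d-1}2\gamma$, and then $\chi\ge\frac d2\gamma$ by \eqref{chi}. In view of \eqref{bgamma}, this suffices for $d\ge4$.

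Let $d=3$. Then $g\ge\gamma=2m-\frac12$, and we need $\chi\ge2\gamma$. Note that $E\subseteq T$. If $I=\{i\}$, then $U_i>a$ on $E$, so $h\ge m-z\ge\gamma$. If $|I|=2$, we may relabel the coordinates so that $u=(a,u_2,u_3)$ and $v=(u_3,a,u_2)$. By \eqref{w3}, $u_3\ge a+m\ge2m$.

If $u_2\le\frac12$, then $E$ is covered by $\{a<U_2\le u_2\}$, $\{u_2<U_3\le\frac12\}$ and $T\cap\{U_3>\frac12\}$. So again $h\ge m-z\ge\gamma$. If $u_2>\frac12$, let $v'=(u_3,\frac12,u_2)$. Then $C(v')\le C(v)+z\le\frac12-m$. It follows that $g\ge m$ and
\[
m+h\le\PP(T\setminus\{U\le v'\})\le1-u_3+2h.
\]
Thus $h\ge3m-1$ and $\chi\ge4m-1=2\gamma$.

{\bf (b):} Let $s=2m/(d-1)\le\frac12$, so that $\gamma=m+s-\frac12\le m$. Here $e=s$ for odd $d$ and $e=s/2$ for even $d$. If $\gamma\le0$, then $\overline C^{(m,s,e)}$ has $\chi=0$.

If $\gamma>0$, start from $\overline C^{(a,s,e)}$ with $a=1-s$. Choose $h\in(0,s]$ with $(k-1)h+\min\{h,e\}=\gamma$. Let $\Xi$ consist of the event $\{a<X\le a+h\}$ and, for each $i\le k$, a part of $\{X\in A_i\}$ of probability $\min\{h,e_i\}$. Then $\PP(\Xi)=\gamma+h$.

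The event $\{U_i>a\}$ equals $\{X\in A_i\}\cup\{X>a+e_i\}$ for $i\le k$, and $\{X>a\}$ for $i>k$. So $\PP(\Xi,\,U_i>a)=h$ for all $i$. As $a-m=\frac12-\gamma$, each event
\[
H_i=\bigl(\{X\le a-m\}\cup\Xi\bigr)\cap\{U_i\le a\}
\]
has probability $\frac12$. Redefine $U_i$ on $\{U_i\le a\}$ so that it stays uniform and $\{U_i\le\frac12\}=H_i$. The witness is preserved, because all its entries are at least $a$.

The events $H_i$ agree outside $\Xi$, so $\chi\le\gamma+h$. This equals $\frac{k+1}k\gamma$ if $h\le e$. Otherwise $d$ is even, and it equals the third term of $b(m)$. By (a), $\chi=b(m)$.
\end{proof}

The copula constructed in the proof of Lemma \ref{lem:tau}(a) contains a countermonotone pair, so it has $\chi=1$. At $m_d$ both this copula and the one from Lemma \ref{lem:beta}(b) have the standard witness. Lemma \ref{lem:fill} gives the theorem and its corollary.

\begin{theorem}\label{th:beta}
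Let $0\le m\le m_d$. The range of $\beta$ on the copulas with $\mu(C)=m$ is
\[
\Bigl[-\frac1{2^{d-1}-1},\ 1-\frac{2^{d-1}}{2^{d-1}-1}\,b(m)\Bigr].
\]
\end{theorem}

\begin{corollary}
Let $\beta(C)=\beta$ and $\chi=(1-2^{1-d})(1-\beta)$. Then
\[
\mu(C)\le m_d\min\Bigl\{1,\ \frac12+\frac{k\chi}{k+1}\Bigr\},
\]
and for even $d$ also $\mu(C)\le\frac{k+2(k-1)\chi}{2(k+1)}$. For each possible value of $\beta$, the smallest applicable bound is attained.
\end{corollary}

\section{Conclusion}\label{sec:con}

The following table lists the ranges of the measures on the maximally asymmetric copulas. Its first row is taken from \cite{KKMO}, and its last row contains the limits of the endpoints.

\medskip
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|cccc|}
\hline
$d$ & $m_d$ & $\tau$ & $\tau_{\rm av}$ & $\phi$ & $\beta$\\ \hline
$2$ & $\frac13$ & $[-\frac59,\frac19]$ & $[-\frac59,\frac19]$ & $-\frac13$ & $-\frac13$\\
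$3$ & $\frac12$ & $[-\frac13,\frac13]$ & $[-\frac13,\frac13]$ & $[-\frac14,0]$ & $-\frac13$\\
$4$ & $\frac35$ & $[-\frac17,\frac{47}{175}]$ & $[-\frac{19}{75},\frac9{25}]$ & $[-\frac19,-\frac1{15}]$ & $[-\frac17,\frac3{35}]$\\
$5$ & $\frac23$ & $[-\frac1{15},\frac{13}{45}]$ & $[-\frac15,\frac7{15}]$ & $[-\frac19,0]$ & $[-\frac1{15},\frac15]$\\
$\infty$ & $1$ & $0$ & $[0,1]$ & $0$ & $[0,\frac12]$\\ \hline
\end{tabular}
\end{center}
\medskip

The bivariate rule that high asymmetry forces negative concordance does not carry over to higher dimensions. Maximal asymmetry still forces $\phi\le0$. It allows $\beta>0$ for every $d\ge4$, however, and it allows $\rho$ and $\tau_{\rm av}$ to be $1-4/d+O(d^{-2})$. These pairwise averages therefore guarantee small asymmetry only when they are within $o(1/d)$ of $1$. In contrast, multivariate Kendall's tau controls asymmetry uniformly in the dimension.

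The exact upper boundary for Spearman's rho remains open. We have also not treated Gini's gamma, the two-sided footrule of \cite{UbFl}, or the versions of Spearman's rho based on the product of all coordinates.

\begin{thebibliography}{00}

\bibitem{ARS} J. Ansari, M. Rockel, S. Steinma\ss l. {\it The exact region determined by Spearman's rho and Gini's gamma.} arXiv:2609.19890 (2026).

\bibitem{Deca} K. Decancq. {\it Measuring cumulative deprivation and affluence based on the diagonal dependence diagram.} Metron \textbf{78} (2020), 103--117.

\bibitem{DKSU} F. Durante, E. P. Klement, C. Sempi, M. \'Ubeda-Flores. {\it Measures of non-exchangeability for bivariate random vectors.} Statist. Papers \textbf{51} (2010), 687--699.

\bibitem{FMS} S. Fuchs, Y. McCord, K. D. Schmidt. {\it Characterizations of copulas attaining the bounds of multivariate Kendall's tau.} J. Optim. Theory Appl. \textbf{178} (2018), 424--438.

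\bibitem{GaRu} N. Gaffke, L. R\"uschendorf. {\it On a class of extremal problems in statistics.} Math. Operationsforsch. Statist. Ser. Optim. \textbf{12} (1981), 123--135.

\bibitem{GrTr} F. Griessenberger, W. Trutschnig. {\it Maximal asymmetry of bivariate copulas and consequences to measures of dependence.} Depend. Model. \textbf{10} (2022), 245--269.

\bibitem{HaSt} M. Harder, U. Stadtm\"uller. {\it Maximal non-exchangeability in dimension $d$.} J. Multivariate Anal. \textbf{124} (2014), 31--41.

\bibitem{Joe} H. Joe. {\it Multivariate concordance.} J. Multivariate Anal. \textbf{35} (1990), 12--30.

\bibitem{KeBS} M. G. Kendall, B. Babington Smith. {\it The problem of $m$ rankings.} Ann. Math. Statist. \textbf{10} (1939), 275--287.

\bibitem{KlMe} E. P. Klement, R. Mesiar. {\it How non-symmetric can a copula be?} Comment. Math. Univ. Carolin. \textbf{47} (2006), 141--148.

\bibitem{KKMO} D. Kokol Bukov\v sek, T. Ko\v sir, B. Moj\v skerc, M. Omladi\v c. {\it Relation between non-exchangeability and measures of concordance of copulas.} arXiv:1909.06648 (2019).

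\bibitem{KKMO2} D. Kokol Bukov\v sek, T. Ko\v sir, B. Moj\v skerc, M. Omladi\v c. {\it The relation between non-exchangeability and radial asymmetry of copulas.} arXiv:2610.16631 (2026).

\bibitem{KMS} D. Kokol Bukov\v sek, B. Moj\v skerc, N. Stopar. {\it Exact upper bound for copulas with a given diagonal section.} arXiv:2308.02220 (2023).

\bibitem{KoSt} D. Kokol Bukov\v sek, N. Stopar. {\it On the exact regions determined by Kendall's tau and other concordance measures.} Mediterr. J. Math. \textbf{20} (2023), article 147.

\bibitem{LaRo} T. L. Lai, H. Robbins. {\it Maximally dependent random variables.} Proc. Nat. Acad. Sci. U.S.A. \textbf{73} (1976), 286--288.

\bibitem{MNS} A. J. McNeil, J. G. Ne\v slehov\'a, A. D. Smith. {\it On attainability of Kendall's tau matrices and concordance signatures.} J. Multivariate Anal. \textbf{191} (2022), article 105033.

\bibitem{Ne96} R. B. Nelsen. {\it Nonparametric measures of multivariate association.} In: Distributions with Fixed Marginals and Related Topics, IMS Lecture Notes Monogr. Ser. \textbf{28} (1996), 223--232.

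\bibitem{Ne07} R. B. Nelsen. {\it Extremes of nonexchangeability.} Statist. Papers \textbf{48} (2007), 329--336.

\bibitem{SPT} M. Schreyer, R. Paulin, W. Trutschnig. {\it On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$.} J. R. Stat. Soc. Ser. B \textbf{79} (2017), 613--633.

\bibitem{ShSh} M. Shaked, J. G. Shanthikumar. {\sl Stochastic Orders.} Springer, New York (2007).

\bibitem{Skla} A. Sklar. {\it Fonctions de r\'epartition \`a $n$ dimensions et leurs marges.} Publ. Inst. Stat. Univ. Paris \textbf{8} (1959), 229--231.

\bibitem{UbFl} M. \'Ubeda-Flores. {\it Multivariate versions of Blomqvist's beta and Spearman's footrule.} Ann. Inst. Statist. Math. \textbf{57} (2005), 781--788.

\bibitem{WaWa} B. Wang, R. Wang. {\it The complete mixability and convex minimization problems with monotone marginal densities.} J. Multivariate Anal. \textbf{102} (2011), 1344--1360.

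\end{thebibliography}
\end{document}
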